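# The Exact Hessian Rank of Nonlinear Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian rank of a linear convolutional network is known to grow at most like the square root of its parameter count. We determine the rank exactly for nonlinear networks. For GELU, softplus and erf activations, an explicit recursion gives the ranks of the loss, outer-product and functional Hessians of a one-dimensional CNN. It holds for all depths, channel counts, filter sizes and sample sizes, at almost every choice of weights and data. For every other activation, including ReLU, it is an upper bound. The square-root law survives at fixed sample size, with a slope that grows linearly in the amount of data, and it ends when the Hessian becomes invertible. A single image can be enough for that. The proof shows that every null direction of the Hessian freezes every neuron, and counts these directions through an $\mathrm{SL}_2$ symmetry of Toeplitz matrices.

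## 1 Introduction

In how many directions is the loss of a convolutional neural network (CNN) curved? With linear activations, very few: Singh et al. (2023) bound the Hessian rank by a quantity that is linear in the number of channels and independent of the number of samples $n$. The networks used in practice are nonlinear, and Table 1 shows what this changes.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $\ge 8$ |
|---|---|---|---|---|---|---|---|---|
| rank | 1599 | 2684 | 3767 | 4720 | 5423 | 5888 | 6272 | 6560 |

*Table 1. The loss Hessian rank given by Theorem 5 for a GELU network with three hidden layers of 32 channels, filter size 3, one input channel of length 16 and one output. There are 6560 parameters. The bound for linear activations is 1966.*

Two samples already exceed the linear bound, and eight make the Hessian invertible. In between, the rank follows neither a line nor a parabola. This paper finds the rule behind these numbers.

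## 2 Related Work

**Hessian rank.** The degeneracy of neural network Hessians was observed by Sagun et al. (2016), and Granziol (2020) related it to the number of neurons. Singh et al. (2021) proved sharp bounds for linear fully connected networks. Singh et al. (2023) proved upper bounds for linear CNNs, reported that these held in their ReLU experiments, and asked how general the square-root growth is.

**Flat directions.** Arjevani (2026) derives large Hessian kernels from invariances, and Kühn and Rosenow (2026) explain near-zero eigenvalues by approximate symmetries. Lanzillotta and Hofmann (2026) study convex sets of parameters that preserve the sampled outputs. Such constructions produce flat directions. An exact rank also requires proving that there are no others.

**Jacobian rank.** Madden and Thrampoulidis (2024) compute generic Jacobian ranks for two-layer networks, and Grohs and Trödler (2026) characterize full rank for the realization map of tanh networks. These results concern the positive semidefinite part of the Hessian. In Table 1 that part has rank at most $n$.

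**Our contributions.** (1) We compute the three Hessian ranks of a deep nonlinear CNN exactly, with no condition on widths, filters or sample size (Theorem 5).

(2) We deduce the exact form of the square-root law, the point at which it ends, and the transition between the two (Corollaries 6–8).

(3) We extend the recursion to any spatial dimension, to strides and to average pooling (Theorem 9).

We take the architecture and the Toeplitz viewpoint from Singh et al. (2023). Reading convolutions as polynomial products is standard (see Kohn et al., 2022). The classical tools we use are credited where they appear.

## 3 Setup and Background

**Notation.** We write $x_+=\max(x,0)$, $\odot$ for the entrywise product and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. A property holds *generically* if it holds outside the zero set of a nonzero polynomial. "Almost every" refers to Lebesgue measure.

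A filter $W=(W[\tau])_{0\le\tau<k}$ is a sequence of $M\times m$ matrices. A batch $X=(X[s])_{0\le s<d+k-1}$ is a sequence of $m\times n$ matrices, with one column per sample. Their convolution, with stride one and no padding, is
$$(W*X)[t]=\sum_{\tau}W[\tau]\,X[t+\tau],\qquad 0\le t<d .$$
Sequences are transposed term by term.

**Setting.** The network has $L\ge1$ hidden layers and no biases. Layer $l$ has $m_l$ output channels, filter size $k_l$, output length $d_l=d_{l-1}-k_l+1$ and $p_l=m_lm_{l-1}k_l$ parameters. The last layer is dense: $k_{L+1}=d_L$ and $m_{L+1}=K$. Given inputs $X_0$ and targets $Y\in\mathbb R^{K\times n}$, set
$$Z_l=W_l*X_{l-1},\qquad X_l=\sigma(Z_l),\qquad D_l=\sigma'(Z_l),\qquad \mathcal L=\tfrac12\|Z_{L+1}-Y\|^2 .$$
The parameter is $\theta=(W_1,\dots,W_{L+1})\in\mathbb R^p$. We call $\sigma$ *admissible* if it is the GELU $z\Phi(z)$, where $\Phi$ is the normal distribution function, the softplus $\log(1+e^z)$, or $\operatorname{erf}$.

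**Hessian.** Let $\Delta_l=\partial\mathcal L/\partial Z_l$ and $G_l=\partial\mathcal L/\partial X_l$, so that $\Delta_l=D_l\odot G_l$ for $l\le L$. Write $dZ_l(U)$ and $dX_l(U)$ for derivatives in the parameter direction $U$, with $dX_0=0$. The chain rule splits the loss Hessian as $\mathbf H_{\rm L}=\mathbf H_{\rm O}+\mathbf H_{\rm F}$, with outer-product and functional parts
$$\begin{aligned}
\mathbf H_{\rm O}(U,V)&=\langle dZ_{L+1}(U),dZ_{L+1}(V)\rangle,\\
\mathbf H_{\rm F}(U,V)&=\sum_{l\le L}\langle G_l\odot\sigma''(Z_l),\,dZ_l(U)\odot dZ_l(V)\rangle\\
&\quad+\sum_{l\le L+1}\langle\Delta_l,\;U_l*dX_{l-1}(V)+V_l*dX_{l-1}(U)\rangle .
\end{aligned}\tag{1}$$

## 4 Polynomial Framework for CNN Hessians

Identify a filter $W$ with the polynomial matrix $\sum_\tau W[\tau]\zeta^\tau$, and do the same for any array $A$ of the output's shape. Let $W^\top A$ be the coefficient sequence of the polynomial product. Then
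$$\langle A,W*X\rangle=\langle W^\top A,X\rangle=\langle W,A*X^\top\rangle. \tag{2}$$
Thus backpropagation is polynomial multiplication, $G_l=W_{l+1}^\top\Delta_{l+1}$. The weight gradient $\Delta_l*X_{l-1}^\top$ is again a convolution, with $(m,k)$ and $(n,d)$ exchanged.

### 4.1 The three ranks of a single layer

For a layer of shape $(M,m,k,n,d)$, let $a,b,c$ be the generic ranks, and hence the maximal ranks, of the linear maps
$$a:\ U\mapsto U*X,\qquad b:\ (U,B)\mapsto U*X+W*B,\qquad c:\ (A,B)\mapsto A*X^\top+\Delta*B^\top .$$
So $b$ is the dimension of the set of possible outputs, and $c$ is that of the set of possible weight gradients. Exchanging $(m,k)$ with $(n,d)$ preserves $a$ and exchanges $b$ with $c$. Both are at least $a$.

If $M>n$, split $n(d-1)$ into $M-n$ nonnegative integers $e_i$ that differ by at most one. Define
$$\rho(M;m,k;n,d)=Mmk-\sum_{i=1}^{M-n}\big(mk-nd-(m+n)e_i\big)_+ , \tag{3}$$
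with an empty sum if $M\le n$.

**Proposition 1.** *We have $a=M\min(mk,nd)$, $\;b=\rho(M;n,d;m,k)$ and $c=\rho(M;m,k;n,d)$.*

The proof is in Appendix C.1.

### 4.2 Passing a subspace through a layer

Call a subspace $\mathcal V\subseteq\mathbb R^E$ *balanced* if each coordinate projection $\pi_S$, $S\subseteq E$, satisfies
$$\dim\pi_S\mathcal V\ge\frac{|S|}{|E|}\dim\mathcal V .$$

**Proposition 2.** *Let $\mathcal V$ be a balanced subspace of a layer's input space. For generic $(W,X,D)$, the space*
$$\{U*X+W*(D\odot v):\ U\text{ arbitrary},\ v\in\mathcal V\}$$
*has dimension $\min(a+\dim\mathcal V,\,b)$ and is balanced.*

The difficulty is that positions are not interchangeable, since a boundary position has fewer connections than an interior one. However, polynomial multiplication commutes with Möbius substitutions in $\zeta$, and these mix the positions irreducibly. This takes the place of the missing translation symmetry (Appendix C.2).

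### 4.3 Hessian structure

Propositions 1 and 2 treat activations and their derivatives as free variables. The next lemma justifies this.

**Lemma 3.** *For admissible $\sigma$, the entries of $\theta$, $X_0,\dots,X_L$, $D_1,\dots,D_L$ and $\Delta_{L+1}$ are algebraically independent functions of $(\theta,X_0,Y)$. The same holds with any one $D_l$ replaced by $\Delta_l$.*

A nonzero analytic function vanishes only on a null set. So every generic property of these arrays holds in the network for almost every $(\theta,X_0,Y)$.

Let $\mathcal Z_l$ be the image of $dZ_l$, with $\mathcal Z_0=0$. With $U,A$ arbitrary and $v\in\mathcal Z_{l-1}$, we have the first identity below, and we take the second as a definition:
$$\mathcal Z_l=\{U*X_{l-1}+W_l*(D_{l-1}\odot v)\},\qquad
\mathcal R_l=\{A*X_{l-1}^\top+\Delta_l*(D_{l-1}\odot v)^\top\}. \tag{4}$$
Let $\mathcal R_{\rm F}\subseteq\mathcal R_{L+1}$ be the subspace obtained with $A=0$.

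**Proposition 4.** *If $\sigma$ is $C^2$ near the hidden preactivations, then*
$$\operatorname{im}\mathbf H_{\rm L}\subseteq\mathcal R_1\oplus\dots\oplus\mathcal R_{L+1},\qquad
\operatorname{im}\mathbf H_{\rm F}\subseteq\mathcal R_1\oplus\dots\oplus\mathcal R_L\oplus\mathcal R_{\rm F}.$$
*For admissible $\sigma$ and almost every $(\theta,X_0,Y)$, both inclusions are equalities. Moreover, if $\mathbf H_{\rm L}U=0$, every preactivation on every sample is then constant along the whole line $\theta+tU$.*

Although the Hessian is indefinite, no null direction therefore comes from cancellation between its terms or between layers. Both statements are proved in Appendix B.

## 5 Key Results on the CNN Hessian Rank

Let $a_l,b_l,c_l$ be the numbers of Proposition 1 for the shape $(m_l,m_{l-1},k_l,n,d_l)$. Put $q=\min(K,n)$, $j_0=0$ and
$$j_l=\min(a_l+j_{l-1},\,b_l),\qquad r_l=\min(a_l+j_{l-1},\,c_l). \tag{5}$$

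> **Theorem 5.** *Let $\sigma$ be admissible. For every architecture in Section 3, every $n\ge1$ and almost every $(\theta,X_0,Y)$,*
> $$\operatorname{rk}\mathbf H_{\rm L}=\sum_{l=1}^{L+1}r_l,\qquad
> \operatorname{rk}\mathbf H_{\rm O}=j_{L+1},\qquad
> \operatorname{rk}\mathbf H_{\rm F}=\sum_{l=1}^{L}r_l+\min(j_L,\;q\,m_Lk_{L+1}).$$
> *For any activation, weights and data, the right-hand sides are upper bounds, provided $\sigma$ is $C^2$ near the hidden preactivations.*

The proof is in Appendix C.3. In words, $j_l$ counts the directions in which the preactivations of layer $l$ can move. A layer has $a_l$ curved directions of its own and gains one for each direction in which its input can move, up to the limit $c_l$.

**Remark.** For all but finitely many step sizes $\gamma$, the formulas hold at every iterate of gradient descent, for almost every initialization and dataset. Indeed, the update map on $(\theta,X_0,Y)$ is analytic with Jacobian determinant $\det(I-\gamma\mathbf H_{\rm L})\not\equiv0$, so preimages of null sets are null.

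### 5.1 The square-root law and where it ends

Here $\sigma$ is admissible, all hidden layers have $m$ channels, and ranks are meant almost everywhere. The proofs are in Appendix C.4.

**Corollary 6 (many channels).** *Let $L\ge2$, $\;k_2,\dots,k_L\ge2$ and $m_0k_1<nd_1$. If $m\ge\max(nd_1,n^2)$, then*
$$\operatorname{rk}\mathbf H_{\rm L}=m\Big(2m_0k_1+2n\sum_{l=2}^{L-1}d_l+(n+q)d_L\Big)-(L-2)n^2+n(K-q).$$

The rank is thus eventually an affine function of $m$, of order $\sqrt p$. Its slope grows with $n$, and the law fails once the number of patches $nd_l$ is comparable to $m$.

**Corollary 7 (the transition).** *Fix $n$, $L$ and a common hidden filter size $k$. Let $m\to\infty$ with $nd_L/m\to x\in(0,\infty)$. For $3\le l\le L$,*
$$\frac{r_l}{m^2}\longrightarrow
\begin{cases}k-\big(\frac{k+1}2-x\big)^2&\text{if $k$ is odd and }|x-\frac k2|<\frac12,\\[2pt]
\min(2x,k)&\text{otherwise.}\end{cases}$$

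Counting equations would predict $\min(2x,k)$. For odd filter sizes, that count can be wrong by a positive fraction of the layer's parameters.

**Corollary 8 (one input).** *Let $n=K=m_0=1$, let all hidden filters have size $k$, and suppose $mk\le d_L\le(L-1)mk$. Then $\mathbf H_{\rm L}$ is invertible, although $\mathbf H_{\rm O}$ has rank one.*

## 6 Images, Strides and Pooling

Now let positions and filter taps range over boxes in any dimension. Let $k$, $d$ and $d'$ count a layer's taps, output positions and input positions.

We allow strides that divide the filter size along each axis. Regrouping each stride block of input positions into channels turns such a layer into one of stride one. In one dimension, stride $s$ replaces $(m,k)$ by $(ms,k/s)$. We also allow average pooling before any layer, over equal windows that partition the positions. A layer's shape is read after these operations, and $a,b,c$ remain the generic ranks defined in Section 4.1.

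> **Theorem 9.** *Theorem 5 holds for these networks. In one dimension, $a,b,c$ are given by Proposition 1. In any dimension, $a=M\min(mk,nd)$ and:*
>
> 1. *$b=Mnd$ if $M\le m$ or $mk\ge nd$;*
> 2. *$c=Mmk$ if $M\le n$ or $mk\le nd$;*
> 3. *$c=n(Md+md')-n^2$ if $M\ge nd$, $\;m\ge nd'$ and every side of the filter is at least 2.*

**Corollary 10.** *Let $\sigma$ be admissible and apply global average pooling before the last layer. Suppose $K\le\min(n,m_{L-1}k_L)$ and $nd_l\ge m_{l-1}k_l$ for all $l\le L$, with stride one throughout. Then $\mathbf H_{\rm L}$ is invertible almost everywhere.*

Both are proved in Appendix C.5. As an example, take four $3\times3$ layers of 64 channels and a scalar output. For almost every choice of weights and of a single $32\times32$ colour image with its target, the loss is curved in all $112{,}384$ parameter directions.

## 7 Conclusion

The Hessian rank of a nonlinear CNN is determined by three numbers per layer and the recursion (5). Square-root growth is the regime in which channels outnumber patches. Weight sharing lets a single input supply enough patches to leave that regime.

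Three questions remain open. (a) For ReLU, tanh and SiLU we prove only the upper bound. Lemma 3 fails for them, and their exact ranks need another argument. (b) For images we give $b$ and $c$ in closed form only in the ranges of Theorem 9. A general formula would determine Hilbert functions of generic multihomogeneous ideals, a version of the problem of Fröberg (1985). (c) We count nonzero eigenvalues without bounding their size, so a rank measured in finite precision may be smaller.

## Appendix A. Tools

### A.1 Independence of dilates

**Lemma 11.** *Let $\sigma$ be admissible. Suppose the reals $\xi_1,\dots,\xi_N$ are linearly independent over $\mathbb Q$, and so are their squares. Then the $2N$ functions $\sigma(\xi_it),\sigma'(\xi_it)$ are algebraically independent over $\mathbb C(t)$.*

*Proof.* For GELU, erf and softplus respectively, let $(x_i,y_i)$ be
$$\big(e^{-\xi_i^2t^2/2},\,\Phi(\xi_it)\big),\qquad\big(e^{-\xi_i^2t^2},\,\operatorname{erf}(\xi_it)\big),\qquad\big(e^{\xi_it},\,\log(1+e^{\xi_it})\big).$$
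These pairs generate the same field over $\mathbb C(t)$ as the functions in the statement. Distinct monomials in the $x_i$ have distinct exponential growth rates, so the $x_i$ are algebraically independent over $\mathbb C(t)$.

The differential field $F=\mathbb C(t,x_1,\dots,x_N)$ contains every $y_i'$. Ostrowski's theorem (Ostrowski, 1946; Kolchin, 1968) states that if such primitives are algebraically dependent over $F$, then $R=\sum_i\lambda_iy_i\in F$ for constants $\lambda_i$ that are not all zero. Suppose this happens, with $\lambda_1\ne0$.

For softplus, $R$ is meromorphic on $\mathbb C$, so all residues of $R'$ vanish. But $R'=\sum_i\lambda_i\xi_ix_i/(1+x_i)$ has residue $\lambda_1$ at $\pi\sqrt{-1}/\xi_1$, because the other ratios $\xi_i/\xi_1$ are irrational.

For GELU and erf, each $y_i'$ is a nonzero constant multiple of $x_i$. The automorphism $\alpha$ of $F$ that doubles $x_1$ and fixes the other generators commutes with differentiation. Hence $(\alpha R-R)'$ is a nonzero constant multiple of $x_1$. This contradicts Liouville's theorem that a Gaussian has no elementary primitive (Rosenlicht, 1972). ∎

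### A.2 Null directions are straight

Without the variable $\eta$, the following argument is classical (Hartman and Nirenberg, 1959).

**Lemma 12.** *Let $\Psi(\theta,\eta)$ be real-analytic on $\mathbb R^p\times\mathbb R^N$, and let $H=\nabla_\theta^2\Psi$ have constant rank near $(\theta_0,0)$. If $H(\theta_0,0)U=0$, then each $\partial_{\eta_i}\Psi(\theta_0+tU,0)$ is an affine function of $t\in\mathbb R$.*

*Proof.* The orthogonal projector $\Pi$ onto $\ker H$ is smooth near $(\theta_0,0)$. Differentiating $H\Pi=0$ and multiplying by $\Pi$ gives
$$\Pi(\partial H)\Pi=0\quad\text{for every derivative $\partial$ in $\theta$ or $\eta$.}\tag{6}$$
Consider the vector field $u=\Pi U$ on $\{\eta=0\}$. Third derivatives are symmetric, so (6) gives $(\partial_uH)\Pi=0$, and hence $H\,\partial_u\Pi=0$. Thus $\partial_u\Pi=\Pi\,\partial_u\Pi$. Transposing gives $\partial_u\Pi=(\partial_u\Pi)\Pi$. Differentiating $\Pi^2=\Pi$ now yields $2\,\partial_u\Pi=\partial_u\Pi$, so $\partial_u\Pi=0$.

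Therefore $\Pi$ and $u$ are constant along the integral curve of $u$ through $\theta_0$. That curve is $\theta_0+tU$, and $U$ stays in the kernel along it. By (6),
$$\tfrac{d^2}{dt^2}\,\partial_{\eta_i}\Psi(\theta_0+tU,0)=U^\top(\partial_{\eta_i}H)U=0$$
for small $t$, and by analyticity for all $t$. ∎

### A.3 Diagonal scaling and symmetry

**Lemma 13.** *Let $\mathcal V\subseteq\mathbb R^E$ be a subspace and $T$ a linear map on $\mathbb R^E$. For generic $D\in\mathbb R^E$,*
$$\dim T(D\odot\mathcal V)=\min_{J\subseteq E}\big(\dim T(\mathbb R^J)+\dim\pi_{E\setminus J}\mathcal V\big).$$

*Proof.* Let the columns of $B$ span $\mathcal V$. In the Cauchy–Binet expansion of a minor of $T\operatorname{diag}(D)B$, different subsets of $E$ carry different monomials in $D$. So the generic rank is the largest size of a subset that indexes both independent columns of $T$ and independent rows of $B$. By the matroid intersection theorem (Edmonds, 1970), this equals the stated minimum. ∎

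The next lemma is the usual uniqueness argument for destabilizing subobjects. Blomenhofer and Casarotti (2023) use irreducibility in a related way for secant varieties.

**Lemma 14.** *Let a group act irreducibly on each of two finite-dimensional spaces $\mathcal X,\mathcal Y$. Let $g$ be an invariant function on pairs of subspaces $(\mathcal P\subseteq\mathcal X,\ \mathcal Q\subseteq\mathcal Y)$ that takes finitely many values. Suppose $g$ is submodular:*
$$g(\mathcal P\cap\mathcal P',\mathcal Q\cap\mathcal Q')+g(\mathcal P+\mathcal P',\mathcal Q+\mathcal Q')\le g(\mathcal P,\mathcal Q)+g(\mathcal P',\mathcal Q').$$
*Then $g$ attains its minimum on $\{0,\mathcal X\}\times\{0,\mathcal Y\}$.*

*Proof.* The intersection of two minimizers is a minimizer, so there is a unique minimizer of least total dimension. By uniqueness, both of its components are invariant subspaces. ∎

## Appendix B. CNN Hessian Structure

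### B.1 Proof of Lemma 3

We show by induction on $l$ that $\theta,Y,X_0,\dots,X_l,D_1,\dots,D_l$ are algebraically independent. For $l=0$ these are coordinates.

Let $l\ge1$, and regard the entries of $Z_l$ as polynomials in $(W_l,X_{l-1})$. Consider the entry in channel $i$, position $s$ and sample $\nu$. It is the only entry containing the monomial $W_l[0]_{i1}X_{l-1}[s]_{1\nu}$, and its square is the only square containing the square of that monomial. So every nontrivial rational combination of the entries, or of their squares, is a nonzero polynomial. There are countably many combinations. By the induction hypothesis, the entries of $Z_l$ therefore satisfy the assumption of Lemma 11 almost everywhere.

Suppose a polynomial relation holds at stage $l$. View it as a polynomial in $(X_l,D_l)$ whose coefficients are polynomials in the earlier variables. Take a point where Lemma 11 applies, and replace $W_l$ by $tW_l$. The coefficients become polynomials in $t$, while $(X_l,D_l)$ becomes $(\sigma(tZ_l),\sigma'(tZ_l))$. By Lemma 11 every coefficient vanishes, in particular at $t=1$. The coefficients thus vanish almost everywhere, and by induction they are zero polynomials.

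Replacing $Y$ by $\Delta_{L+1}=W_{L+1}*X_L-Y$ is an invertible polynomial change of variables. Each entry of $G_l$ is a polynomial in $W_{>l},D_{>l},\Delta_{L+1}$, and is positive when these all equal one. Hence replacing $D_l$ by $\Delta_l=D_l\odot G_l$ is an invertible rational change of variables. ∎

### B.2 Proof of Proposition 4

**The inclusions.** For a direction $U$, define the linear functionals
$$\varphi_l(V)=\langle\Delta_l,\,U_l*dX_{l-1}(V)\rangle .$$
By (2), $U_l\perp\mathcal R_l$ exactly when $U_l*X_{l-1}=0$ and $\varphi_l=0$. Likewise, $U_{L+1}\perp\mathcal R_{\rm F}$ exactly when $\varphi_{L+1}=0$.

Suppose $U_l*X_{l-1}=0$ for all $l\le L$. Then $dZ_l(U)=0$ for $l\le L$, and (1) becomes
$$\mathbf H_{\rm F}(U,\cdot)=\sum_{l}\varphi_l,\qquad\mathbf H_{\rm O}(U,V)=\langle U_{L+1}*X_L,\,dZ_{L+1}(V)\rangle. \tag{7}$$
So the orthogonal complement of each direct sum lies in the corresponding kernel. The matrices are symmetric, and the inclusions follow.

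**A deformation that preserves the rank.** Let $\sigma$ be admissible. It is the member $\alpha=\beta=0$ of a family $s(z;\alpha,\beta)$ of solutions of a single differential equation:

| $\sigma$ | $s(z;\alpha,\beta)$ | equation | $\psi$ |
|---|---|---|---|
| GELU | $(1+\alpha)\sigma(z)+\beta z$ | $s''=(2-z^2)(zs'-s)/z^2$ | $\Phi$ |
| erf | $(1+\alpha)\sigma(z)+\beta$ | $s''=-2zs'$ | $\operatorname{erf}$ |
| softplus | $\sigma(z+\alpha)+\beta$ | $s''=s'(1-s')$ | $\sigma'$ |

At $\alpha=\beta=0$ we have $\partial_\alpha s=\psi\,\partial_\beta s$, and $\psi$ is bounded and strictly increasing.

Give each hidden entry $\omega$, meaning each layer, channel, position and sample, its own activation $s(\cdot;\alpha_\omega,\beta_\omega)$. Collect these parameters in $\eta$. To treat $\mathbf H_{\rm L}$, let $\Psi(\theta,\eta)$ be the loss of the deformed network. To treat $\mathbf H_{\rm F}$, let $\Psi=\langle\Delta_{L+1},Z_{L+1}\rangle$, with $\Delta_{L+1}$ held fixed.

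Eliminate $s''$ from (1) using the differential equation. Then $\nabla^2_\theta\Psi$ is a matrix of rational functions, not depending on $\eta$, evaluated at the deformed network's arrays $\theta,X_l,D_l,\Delta_{L+1}$. Its denominators are products of preactivations. Let $r^*$ be the generic rank of this rational matrix.

By Lemma 3, almost every $(\theta,X_0,Y)$ has the following properties at $\eta=0$: the rank is $r^*$, all entries of $Z_l$ and $G_l$ are nonzero, and each map $U_l\mapsto U_l*X_{l-1}$ has rank $a_l$. Fix such a point. Near $(\theta,0)$ the rank cannot drop, by continuity, and cannot exceed $r^*$. So Lemma 12 applies.

**Null directions freeze the neurons.** Let $U\in\ker\nabla^2_\theta\Psi$, and fix $\omega$. Along $\theta+tU$, the functions $f(t)=\partial_{\alpha_\omega}\Psi$ and $h(t)=\partial_{\beta_\omega}\Psi$ are affine. By the chain rule,
$$f(t)=\psi(Z_\omega(t))\,h(t).$$
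Also $h(0)\ne0$, since it equals $G_\omega Z_\omega$ for GELU and $G_\omega$ otherwise.

If $h$ is constant, then $f$ is bounded and hence constant. Otherwise $f$ vanishes at the root of $h$. In both cases $f$ is a constant multiple of $h$. Since $\psi$ is injective, $Z_\omega(t)$ is constant.

This holds for every $\omega$, so $U_l*X_{l-1}=0$ for $l\le L$. In the case of $\mathbf H_{\rm L}$, (7) then gives $0=\mathbf H_{\rm L}(U,U)=\|U_{L+1}*X_L\|^2$, so the outputs are constant too.

**The layers separate.** In both cases (7) now gives $\sum_l\varphi_l=0$. Suppose $l$ is the least index with $\varphi_l\ne0$. Then $l\le L$ and $U_l\ne0$, so the map $V_l\mapsto V_l*X_{l-1}$ is not injective. By Proposition 1 it has full rank, so it is surjective.

The functional $\varphi_l$ depends only on $V_1,\dots,V_{l-1}$. Choose these with $\varphi_l(V)\ne0$, choose $V_l$ so that $dZ_l(V)=0$, and set the later blocks to zero. Then $\varphi_{l'}(V)=0$ for every $l'\ne l$, a contradiction. Hence all $\varphi_l$ vanish, and $U$ is orthogonal to the corresponding direct sum. ∎

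## Appendix C. Omitted Proofs

### C.1 Proof of Proposition 1

**The rank $a$.** The map $U\mapsto U*X$ multiplies each of the $M$ rows of $U$ by the $mk\times nd$ patch matrix $(X[t+\tau])_{\tau,t}$. Take $X[s]_{i\nu}=\exp(x_iy_\nu2^s)$, with distinct $x_i\in[1,2)$ and distinct $y_\nu\in[1,2)$. The patch matrix then has entries $\exp\big((x_i2^\tau)(y_\nu2^t)\big)$. It is a generalized Vandermonde matrix with distinct real nodes, so it has full rank. Thus generic patch matrices have full rank, for every filter size.

**The ranks $b$ and $c$.** By symmetry it suffices to compute $c$. Taking adjoints with (2) gives $c=Mmk-\dim\mathcal N$, where
$$\mathcal N=\{U:\ U^\top\Delta=0,\ \ U*X=0\}.$$
If $M\le n$, a generic $\Delta$ has rank $M$ over $\mathbb R(\zeta)$, so $\mathcal N=0$. Assume $M>n$.

We use three facts from Forney (1975).

- Every subspace of $\mathbb R(\zeta)^M$ has a *minimal basis* of polynomial vectors $u_i$. Each polynomial vector in the subspace is uniquely $\sum_i q_iu_i$ with polynomials $q_i$, and its degree is $\max_i(\deg q_i+\deg u_i)$.
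- A polynomial basis is minimal if it has full rank at every $\zeta\in\mathbb C$ and its leading coefficient vectors are independent.
- Minimal bases of a subspace and of its orthogonal complement have the same sum of degrees.

The columns of a generic $\Delta$ form a minimal basis with all degrees $d-1$. Indeed, having full rank on the whole complex projective line is a Zariski-open condition. It holds for the matrix with $1$ on the diagonal and $\zeta^{d-1}$ just below it.

Let $u_1,\dots,u_{M-n}$ be a minimal basis of $\ker\Delta^\top$, with degrees $e_1\le\dots\le e_{M-n}$. Then $\sum_ie_i=n(d-1)$. Writing $P_j$ for the polynomials of degree less than $j$, consider
$$P_d^M\longrightarrow\bigoplus_iP_{d+e_i},\qquad y\mapsto(u_i^\top y)_i. \tag{8}$$
Its kernel consists of the constant combinations of the columns of $\Delta$, and so has dimension $n$. The target has dimension $(M-n)d+n(d-1)=Md-n$. Hence (8) is surjective.

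*The degrees differ by at most one.* This is known (Van Dooren and Dopico, 2018), and we include a short proof. For generic $\Delta$, each of the maps
$$S_j(\Delta):P_j^M\to P_{d+j-1}^n,\qquad u\mapsto\Delta^\top u,\qquad j\le n(d-1)+1,$$
has the largest rank possible as $\Delta$ varies. Take $j=e_1+1$, so that $u_1\in\ker S_j(\Delta)$. For every $\Delta'$ we have $\Delta'^\top u_1\in\operatorname{im}S_j(\Delta)$, since otherwise $S_j(\Delta+\epsilon\Delta')$ would have larger rank for small $\epsilon\ne0$. By (8), these vectors fill $P_{d+e_1}^n$. So $S_j(\Delta)$ is surjective, and
$$\sum_i(j-e_i)_+=\dim\ker S_j(\Delta)=Mj-n(d+j-1)=\sum_i(j-e_i).$$
Hence every $e_i\le e_1+1$, and the $e_i$ are the integers in (3).

*The forward condition splits.* The solutions of $U^\top\Delta=0$ are uniquely of the form $U=\sum_iu_iq_i^\top$ with $q_i\in P_{k-e_i}^m$. By (2), the condition $U*X=0$ says that
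$$\sum_i\langle q_i\,(u_i^\top A),\,X\rangle=0\quad\text{for all }A\in P_d^{M\times n}.$$
By (8), the rows $u_i^\top A$ range independently over $P_{d+e_i}^{1\times n}$. So the condition is equivalent to $q_i^\top*X=0$ for each $i$ separately.

Here $q_i^\top$ is a filter of size $k-e_i$ with one output channel and $d+e_i$ output positions. By the first part, its solution space has dimension $\big(m(k-e_i)-n(d+e_i)\big)_+$. This also covers $e_i\ge k$, where $q_i=0$. Summing over $i$ gives (3). ∎

### C.2 Proof of Proposition 2

Let $\mathcal X=\mathbb R^E$ and $\mathcal Y=\mathbb R^{E'}$ be the input and output spaces.

**The symmetry.** Identify $P_j$ with the binary forms of degree $j-1$. The group $\mathrm{SL}_2(\mathbb R)$ acts on these absolutely irreducibly, and multiplication of forms is equivariant. Let
$$\mathcal G=\mathrm{SL}_2(\mathbb R)\times O(M)\times O(m)\times O(n)$$
act in the natural way on $W\in P_k^{M\times m}$, on $A\in P_d^{M\times n}$ and on $W^\top A\in P_{d+k-1}^{m\times n}$. Let it act on $\mathcal Y$ and $\mathcal X$ by the duals of the last two actions. Then (2) gives
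$$(\gamma W)*(\gamma X)=\gamma(W*X)\qquad\text{for all }\gamma\in\mathcal G .$$
Both $\mathcal X$ and $\mathcal Y$ are irreducible, being outer tensor products of absolutely irreducible representations.

**A submodular function.** Let $\mathcal A_X=\{U*X\}$. For subspaces $\mathcal P\subseteq\mathcal X$ and $\mathcal Q\subseteq\mathcal Y$, put
$$f(\mathcal P,\mathcal Q)=\max_{W,X}\dim(\mathcal A_X+W*\mathcal P+\mathcal Q).$$
The function $f$ is $\mathcal G$-invariant. It is also submodular, because the dimension is submodular for fixed $(W,X)$, and one generic $(W,X)$ attains any four of these maxima at once.

Put $j=\min(a+\dim\mathcal V,b)$ and
$$g(\mathcal P,\mathcal Q)=f(\mathcal P,\mathcal Q)-\dim\mathcal Q+\Big(1-\frac{\dim\mathcal P}{|E|}\Big)\dim\mathcal V-\Big(1-\frac{\dim\mathcal Q}{|E'|}\Big)j .$$
Since dimension is modular, $g$ is invariant and submodular. Moreover,
$$g(0,0)=a+\dim\mathcal V-j\ge0,\qquad g(\mathcal X,0)=b-j\ge0,\qquad g(\mathcal P,\mathcal Y)\ge0 .$$
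By Lemma 14, $g\ge0$ everywhere.

**Conclusion.** Take $(W,X)$ generic, so that $f$ is attained on the finitely many pairs of coordinate subspaces, and then take $D$ generic. Let $\mathcal Z$ be the space in the statement. For $S\subseteq E'$, set $\mathcal Q=\mathbb R^{E'\setminus S}$. Apply Lemma 13 to the map $\mathcal X\to\mathcal Y/(\mathcal A_X+\mathcal Q)$ induced by $W$. Since $\mathcal V$ is balanced,
$$\begin{aligned}
\dim\pi_S\mathcal Z&=\dim(\mathcal Z+\mathcal Q)-\dim\mathcal Q\\
&=\min_{J\subseteq E}\big(f(\mathbb R^J,\mathcal Q)+\dim\pi_{E\setminus J}\mathcal V\big)-\dim\mathcal Q\\
&\ge\min_{J\subseteq E}g(\mathbb R^J,\mathcal Q)+\frac{|S|}{|E'|}\,j\ \ge\ \frac{|S|}{|E'|}\,j .
\end{aligned}$$
These inequalities assert that certain minors are nonzero, so they hold for generic $(W,X,D)$. The bound $\dim\mathcal Z\le j$ holds at every point, by the definitions of $a$ and $b$. Taking $S=E'$ gives equality, and the other $S$ show that $\mathcal Z$ is balanced. ∎

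The same proof works with $X$ fixed at $0$, which is $\mathcal G$-invariant. For generic $(W,D)$ it gives
$$\dim W*(D\odot\mathcal V)=\min\big(\dim\mathcal V,\ \dim W*\mathcal X\big). \tag{9}$$

### C.3 Proof of Theorem 5

At every point, (4) and the maximality of $a_l,b_l,c_l$ give, by induction, $\dim\mathcal Z_l\le j_l$ and $\dim\mathcal R_l\le r_l$. Since $\Delta_{L+1}$ is a single $K\times n$ matrix, the map $B\mapsto\Delta_{L+1}*B^\top$ has rank at most $q\,m_Lk_{L+1}$, with equality generically. So
$$\dim\mathcal R_{\rm F}\le\min(j_L,\;q\,m_Lk_{L+1}).$$
Also $\operatorname{rk}\mathbf H_{\rm O}=\dim\mathcal Z_{L+1}$. The inclusions of Proposition 4 now give the upper bounds.

For equality, treat the arrays in (4) as free variables. The space $\mathcal Z_{l-1}$ involves only $W_{<l}$, $X_{<l-1}$ and $D_{<l-1}$. Suppose it is generically balanced of dimension $j_{l-1}$, as it is for $l=1$. Apply Proposition 2 twice.

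- With the fresh variables $(W_l,X_{l-1},D_{l-1})$, it shows that $\mathcal Z_l$ is balanced of dimension $j_l$.
- With the transposed layer and the fresh variables $(\Delta_l,X_{l-1}^\top,D_{l-1}^\top)$, it shows that $\dim\mathcal R_l=r_l$. Here transposition only permutes coordinates, so it preserves balancedness.

In the same way, (9) gives equality in the bound on $\dim\mathcal R_{\rm F}$.

Given the upper bounds, each conclusion amounts to the nonvanishing of certain minors. These are polynomials in all the variables involved, and we have found points where they are nonzero. By Lemma 3 they are nonzero in the network almost everywhere. Proposition 4 completes the proof. ∎

### C.4 Proofs of Corollaries 6–8

We use throughout that $j_l\ge a_l$ and $a_l\le r_l\le p_l$, and that $j_1=r_1=a_1$.

**Corollary 6.** Here $a_1=mm_0k_1$. For $2\le l\le L$ we have $m\ge n(d_l+1)$, so $a_l=b_l=j_l=mnd_l$. In (3), every $e_i\le1$ and no bracket is negative. This gives
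$$c_l=mn(d_l+d_{l-1})-n^2 .$$
Since $m(nd_1-m_0k_1)\ge n^2$, we get $r_2=mnd_2+mm_0k_1$. For $3\le l\le L$ we get $r_l=c_l$. In the last layer all $e_i$ vanish, and $r_{L+1}=c_{L+1}=qmd_L+n(K-q)$. Summing gives the formula. ∎

**Corollary 7.** Write $x=e+u$ with $e=\lfloor x\rfloor$. The $e_i$ differ by at most one and their mean tends to $x$, so
$$\frac{p_l-c_l}{m^2}\to(1-u)(k-x-e)_++u\,(k-x-e-1)_+ .$$
This limit equals $k-2x$ if $k\ge2e+2$, equals $(1-u)^2$ if $k=2e+1$, and vanishes if $k\le2e$. So $c_l/m^2$ has the stated limit, which is at most $\min(2x,k)$. For $l\ge3$,
$$(a_l+j_{l-1})/m^2\ge(a_l+a_{l-1})/m^2\to2\min(x,k)\ge\min(2x,k).$$
Hence $r_l/m^2$ has the same limit. ∎

**Corollary 8.** Each hidden layer has $a_l=p_l$, so $r_l=p_l$. For $2\le l\le L$ we have $b_l=md_l$, which is nonincreasing in $l$. Therefore $j_L=\min(p_1+\dots+p_L,\,md_L)=md_L$. Since $c_{L+1}=p_{L+1}=md_L$, also $r_{L+1}=p_{L+1}$. Finally, $j_{L+1}=b_{L+1}=1$. ∎

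### C.5 Proofs of Theorem 9 and Corollary 10

**The recursion.** The proof of Theorem 5, with $a,b,c$ defined as generic ranks, uses the spatial dimension in two places. For the rank of the patch matrix, replace $2^s$ by $2^{s_1}3^{s_2}\cdots$, with one prime per axis, and take the $x_i,y_\nu$ generic. For the symmetry, use one copy of $\mathrm{SL}_2$ per axis.

Regrouping for a stride permutes coordinates, so it preserves algebraic independence and balancedness.

Pooling replaces the input entries by averages over disjoint windows. These averages are again algebraically independent, and the entries of $G_l$ remain nonzero polynomials. So Appendix B goes through. In Appendix C.2, pooling maps $\mathbb R^J$ onto $\mathbb R^{\bar J}$, where $\bar J$ is the set of windows that meet $J$. If $\bar E$ is the set of all windows, then $|\bar J|/|\bar E|\ge|J|/|E|$. Hence
$$\dim\pi_{E\setminus J}\mathcal V\ge\big(1-|\bar J|/|\bar E|\big)\dim\mathcal V,$$
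and the final estimate of that proof holds with $g(\mathbb R^{\bar J},\mathcal Q)$.

**The closed forms.** If $mk\ge nd$, then already $a=Mnd$. If $M\le m$, a filter whose only nonzero tap is $[\,I\ \ 0\,]$ makes $B\mapsto W*B$ surjective. This proves item 1, and item 2 follows by symmetry.

For item 3, the $nd'$ columns of a generic $X$ are linearly independent, and so are the $nd$ columns of a generic $\Delta$. The maps $A\mapsto A*X^\top$ and $B\mapsto\Delta*B^\top$ are then injective. It remains to show that their images meet in dimension $n^2$.

Suppose $A*X^\top=\Delta*B^\top$. The tap $\tau=0$ shows that $A[t]=\sum_{t'}\Delta[t']\,\alpha(t',t)$ for some $n\times n$ matrices $\alpha(t',t)$. Set $\alpha(t',t)=0$ when $t$ lies outside the output box. Cancelling $\Delta$ gives
$$B[t'+\tau]^\top=\sum_t\alpha(t',t)\,X[t+\tau]^\top .$$
Let $\epsilon$ be a coordinate unit vector with $t'$ and $t'+\epsilon$ in the output box. Comparing $(t',\tau=\epsilon)$ with $(t'+\epsilon,\tau=0)$ gives $\alpha(t'+\epsilon,t+\epsilon)=\alpha(t',t)$ for all $t$.

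If $t\ne t'$, slide the pair along an axis on which they differ, in the direction in which $t$ leaves the box first. This shows $\alpha(t',t)=0$. The same relation shows that $\alpha(t,t)$ is a constant matrix $\alpha$, so $A=\Delta\alpha$. Conversely, every $\alpha$ gives a solution, with $B=X\alpha^\top$. The intersection therefore has dimension $n^2$. ∎

**Corollary 10.** Each hidden layer has $r_l=a_l=p_l$. For the last layer, $K\le n$ gives $c_{L+1}=p_{L+1}=Km_L$. Since $j_L\ge a_L=p_L\ge Km_L$, also $r_{L+1}=p_{L+1}$. ∎
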